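\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Short Proof of Finite Support for Optimal i.i.d.\ Inputs to Peak-Limited Finite-Memory Poisson Channels with Dark Current}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct-detection optical links with multipath are modeled by discrete-time Poisson channels with finitely many nonnegative taps and a positive dark current. Yuan and Peng proved that, under peak and average intensity constraints, every law that maximizes the mutual information rate of such a channel among independent and identically distributed (i.i.d.) inputs has finite support. Their proof differentiates the entropy rate of a hidden Markov process, using a uniform forgetting estimate for its filter. We give a short, self-contained proof of the same theorem, under the same assumptions, that uses no filtering theory and never differentiates the rate. A maximizer of the rate maximizes each finite-block information up to a fixed additive constant, and Pinsker's inequality turns this into an approximate first-order condition. That condition depends on the block length only through a bounded sequence of power-series coefficients, so one can pass to the limit along a subsequence. The argument also yields an explicit bound on the number of mass points.
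\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
When light reaches a photon counter along several paths, each transmitted symbol contributes to several consecutive counts. The finite-memory Poisson channel describes this combination of intersymbol interference (ISI) and shot noise. For a transmitter that uses i.i.d.\ symbols of bounded intensity, it is natural to ask whether the best symbol distribution is a finite constellation. Yuan and Peng~\cite{yuan2026} showed that it is, whenever the dark current is positive. Nearly all the work in their proof goes into controlling the infinite past of the output process. The purpose of this paper is to show that the theorem does not require such control.

\subsection{Related Works}
For memoryless channels, the standard method is due to Smith~\cite{smith1971}. Optimality forces an analytic function to vanish on the support of the input, and this function is shown not to vanish identically. Shamai~\cite{shamai1990} applied the method to the Poisson channel. Counting the zeros gives bounds on the support size, as was done by Dytso et al.~\cite{dytso2020} for Gaussian noise and by Dytso, Barletta, and Shamai~\cite{dytso2021,barletta2024} for Poisson noise. Recently, Fan et al.~\cite{fan2026} studied the exact growth of the support for the memoryless Poisson channel under a peak constraint.

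For Poisson channels with memory, Aminian et al.~\cite{aminian2015} bounded the capacity from both sides by finite-block quantities, using the guard-interval technique from linear ISI channels. The closest work to ours is~\cite{yuan2026}, which contains the only earlier proof of the theorem that we know. It first establishes exponential forgetting of a continuous-state filter, uniformly in the input law, by Birkhoff contraction in the Hilbert metric. It extends this estimate to complex signed perturbations, and uses it to construct the first variation of the entropy rate and a holomorphic extension of that variation. A Karush--Kuhn--Tucker (KKT) condition and a supralinear growth estimate then complete Smith's argument.

\subsection{Our Contributions}
We prove the finite-support theorem of~\cite{yuan2026} at full strength from three elementary lemmas about blocks of $n$ outputs.
\begin{itemize}
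\item A maximizer of the rate maximizes the block information up to an additive constant that does not depend on $n$ (Lemma~\ref{lem:block}).
\item The derivative of the block influence function is a fixed logarithmic term minus a Poisson series whose coefficients lie in a fixed interval (Lemma~\ref{lem:influence}). A subsequence therefore has an analytic limit, and this limit is not affine.
\item A maximizer of the rate satisfies the first-order condition of the block problem up to $O(n^{-1/4})$ (Lemma~\ref{lem:tilt}). To see this, we reweight the input law by a relative amount $\epsilon$ with $n^{-1}\ll\epsilon\ll n^{-1/2}$. This barely changes the law of the block, yet a nonzero slope would gain information of order $n\epsilon\to\infty$.
\end{itemize}
The third step is what makes filter forgetting unnecessary, because the subsequential limit never has to be identified with a derivative of the rate. As a by-product we bound the support size, which the argument of~\cite{yuan2026} does not do (see Remark~1 there).

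Several ingredients are borrowed. Lemma~\ref{lem:block} is a fixed-input version of the block bounds in~\cite{aminian2015}. Lemma~\ref{lem:influence} rests on Robbins' formula~\cite{robbins1956} and on a derivative identity whose scalar form appears in~\cite{dytso2021}. The concluding use of analyticity and growth follows~\cite{smith1971,shamai1990,yuan2026}. The zero count is in the spirit of~\cite{dytso2020}, and the same application of Jensen's formula appears for the memoryless channel in~\cite[Proposition~1.2]{fan2026}. We prove each of these in the form needed, assuming only textbook facts.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:conclusion} concludes, and the Appendix recalls the main textbook facts used.

\section{System Model and Mutual Information Rate Formulation}\label{sec:model}

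\subsection{Discrete-Time Poisson Channel with Finite Memory}
The channel has a dark current $\lambda_0>0$ and taps $h_0,\ldots,h_L\ge0$ with $h_0>0$ and $\sum_{r=0}^Lh_r=1$. We set $h_r=0$ for all other integers $r$. Given the inputs $\{X_j\}_{j\in\mathbb Z}$, the outputs $Y_t$ are independent Poisson variables with means
\begin{equation}\label{eq:channel}
Z_t\triangleq\lambda_0+\sum_{r=0}^Lh_rX_{t-r}.
\end{equation}
The inputs are i.i.d.\ with law $F$. For a peak level $0<A<\infty$ and an average level $P_{\rm avg}\ge0$, the admissible set $\mathcal P_A(P_{\rm avg})$ consists of the Borel probability laws on $[0,A]$ with mean at most $P_{\rm avg}$.

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\supp(F)$ is the closed support of $F$. We write
\[
B\triangleq\lambda_0+A,\qquad
\kappa\triangleq\log\frac{B}{\lambda_0},\qquad
p_k(z)\triangleq e^{-z}\frac{z^k}{k!}.
\]
Note that $Z_t\in[\lambda_0,B]$.

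\subsection{Mutual Information Rate Formulation}
As in~\cite{yuan2026}, the objective is
\begin{equation}\label{eq:rate}
\mathcal I(F)\triangleq\lim_{n\to\infty}\frac1nI_F(X_1^n;Y_1^n),
\end{equation}
where $X_i^j=(X_i,\ldots,X_j)$. The output block $\bY\triangleq Y_1^n$ is driven by the $N\triangleq n+L$ inputs $\bX\triangleq(X_j)_{j\in J}$, where $J\triangleq\{1-L,\ldots,n\}$. We work with the block information
\[
I_n(F)\triangleq I_F(\bX;\bY).
\]
For $\bx\in[0,A]^J$, let $z_t(\bx)$ be the mean given by \eqref{eq:channel}. The block transition law and the output law are
\[
W_{\bx}(\by)\triangleq\prod_{t=1}^np_{y_t}(z_t(\bx)),
\qquad
P_F(\by)\triangleq\E_F[W_{\bX}(\by)].
\]
Finally, $\bx^{j\to v}$ denotes $\bx$ with its $j$-th coordinate replaced by $v$.

\section{Main Theoretical Result}\label{sec:main}

\begin{theorem}[Yuan and Peng~\cite{yuan2026}]\label{thm:main}
Let the channel \eqref{eq:channel} have $\lambda_0>0$ and nonnegative taps $h_0,\ldots,h_L$ that sum to one, with $h_0>0$, and let $A<\infty$. If $F^\star$ maximizes $\mathcal I$ over $\mathcal P_A(P_{\rm avg})$, then $\supp(F^\star)$ is a finite set.
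\end{theorem}

The proof exhibits the support inside the zero set of a function with simple explicit bounds. This gives the following refinement, which is not needed for the theorem and is not claimed to be sharp.

\begin{proposition}[Explicit support-size bound]\label{prop:count}
Under the assumptions of Theorem~\ref{thm:main}, put $\sigma\triangleq e(L+1)(1+A/\lambda_0)^2$. Every maximizer $F^\star$ satisfies
\begin{equation}\label{eq:count}
|\supp(F^\star)|\le1+(2\sigma+1)\bigl(3\lambda_0\sigma+\log(2\sigma)\bigr).
\end{equation}
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}: Finite-Support Structure}\label{sec:proof}

We first compare the rate with the block information. We then compute the influence of one input symbol on a block and show that, at a maximizer, it is asymptotically orthogonal to every bounded reweighting that preserves mass and mean. A subsequential limit finishes the proof.

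\subsection{Finite-Block Bounds on the Rate}

\begin{lemma}\label{lem:block}
For every law $F$ on $[0,A]$, the limit \eqref{eq:rate} exists and is finite, and
\begin{equation}\label{eq:sandwich}
n\,\mathcal I(F)\le I_n(F)\le(n+L)\,\mathcal I(F),\qquad n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Each $Y_t$ has mean at most $B$, and hence finite entropy. Conditional independence and stationarity give
\begin{equation}\label{eq:entropy}
I_n(F)=H_F(Y_1^n)-nH_F(Y_1|X_{1-L}^1).
\end{equation}
Thus $I_n(F)$ is subadditive in $n$, and $I_n(F)/n$ converges to its infimum. For $n>L$, the inputs $X_{1-L}^0$ affect only $Y_1^L$ within the block, so
\[
0\le I_n(F)-I_F(X_1^n;Y_1^n)=I_F(X_{1-L}^0;Y_1^L|X_1^n)\le H_F(Y_1^L).
\]
Hence $\mathcal I(F)=\inf_nI_n(F)/n$, which gives the first inequality.

The translates of $(\bX,\bY)$ by $0,N,\ldots,(k-1)N$ involve disjoint inputs and disjoint outputs, so they are independent. Discarding all other variables gives $I_{kN}(F)\ge kI_n(F)$. Dividing by $k$ and letting $k\to\infty$ gives the second inequality.
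\end{proof}

\begin{remark}
Maximizers exist. Indeed, $P_F(\by)$ is weakly continuous in $F$ and is at most $\prod_tB^{y_t}/y_t!$. Since $-s\log s\le\sqrt s$ on $[0,1]$, dominated convergence shows that both terms of \eqref{eq:entropy} are weakly continuous. So $\mathcal I=\inf_nI_n/n$ is upper semicontinuous on the weakly compact set $\mathcal P_A(P_{\rm avg})$.
\end{remark}

\subsection{Finite-Block Influence Function}

Fix a law $F$ on $[0,A]$. For $\bx\in[0,A]^J$ and $v\in[0,A]$, define
\begin{equation}\label{eq:psin}
f_n(\bx)\triangleq D(W_{\bx}\|P_F),
\qquad
\psi_n(v)\triangleq\frac1n\sum_{j\in J}\E_F\bigl[f_n(\bX^{j\to v})\bigr].
\end{equation}
We also need the following function, which does not depend on $n$:
\begin{equation}\label{eq:u}
u(v)\triangleq\sum_{r=0}^Lh_r\,\E_F\Bigl[\log\Bigl(\lambda_0+h_rv+\sum_{i\ne r}h_iX_{-i}\Bigr)\Bigr].
\end{equation}

\begin{lemma}\label{lem:influence}
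The function $f_n$ is smooth, and $|\partial f_n/\partial x_j|\le\kappa$ on $[0,A]^J$ for every $j\in J$. Moreover, there are numbers $c_{n,k}\in[\log\lambda_0,\log B]$ such that
\begin{equation}\label{eq:series}
\psi_n'(v)=u(v)-\sum_{k=0}^\infty c_{n,k}\,p_k(v),\qquad v\in[0,A].
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell(\by)\triangleq\log\bigl(P_F(\by)\prod_ty_t!\bigr)$, and let $\mathbf e_t$ be the $t$-th unit vector. The identity $(k+1)p_{k+1}(z)=zp_k(z)$ gives Robbins' formula
\begin{equation}\label{eq:robbins}
d_t(\by)\triangleq\ell(\by+\mathbf e_t)-\ell(\by)
=\log\frac{\E_F[Z_tW_{\bX}(\by)]}{\E_F[W_{\bX}(\by)]}
\in[\log\lambda_0,\log B].
\end{equation}
Writing $z_t=z_t(\bx)$ and expanding the relative entropy, we get
\[
f_n(\bx)=\sum_{t=1}^n(z_t\log z_t-z_t)-\sum_{\by}W_{\bx}(\by)\ell(\by).
\]
By \eqref{eq:robbins}, $|\ell|$ grows at most linearly. The last sum is therefore $e^{-\sum_tz_t}$ times an everywhere convergent power series in $z_1,\ldots,z_n$, and it can be differentiated term by term. Using $p_k'=p_{k-1}-p_k$, with $p_{-1}=0$, we obtain
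\begin{equation}\label{eq:gradient}
\frac{\partial f_n}{\partial x_j}(\bx)
=\sum_{t=1}^nh_{t-j}\Bigl[\log z_t(\bx)-\sum_{\by}W_{\bx}(\by)d_t(\by)\Bigr].
\end{equation}
Both terms in the bracket lie in $[\log\lambda_0,\log B]$, which proves the first claim.

To compute $\psi_n'(v)$, evaluate \eqref{eq:gradient} at $\bX^{j\to v}$, take expectations, sum over $j\in J$, and divide by $n$. For each $t$, every tap $h_r$ occurs exactly once, at $j=t-r$. The terms $\log z_t$ therefore contribute exactly $u(v)$.

For the remaining terms, note that raising $x_j$ from $0$ to $v$ adds an independent Poisson count of mean $h_{t-j}v$ to each slot $t$. These counts can be generated by emitting a Poisson$(v)$ number of photons and sending each one independently to slot $j+r$ with probability $h_r$. Photons that land outside the block are ignored. Conditioning on the number $k$ of emitted photons gives
\[
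\E_F\bigl[W_{\bX^{j\to v}}(\by)\bigr]=\sum_{k=0}^\infty p_k(v)\,Q_{j,k}(\by),
\]
where the probability laws $Q_{j,k}$ do not depend on $v$. Hence \eqref{eq:series} holds with
\[
c_{n,k}\triangleq\sum_{t=1}^n\sum_{j\in J}\frac{h_{t-j}}n\sum_{\by}Q_{j,k}(\by)\,d_t(\by).
\]
The weights $h_{t-j}/n$ sum to one, so $c_{n,k}\in[\log\lambda_0,\log B]$ by \eqref{eq:robbins}.
\end{proof}

\subsection{Approximate Optimality Condition for the i.i.d.\ Marginal Law}

From now on $F=F^\star$ is a maximizer, and $f_n$, $\psi_n$, and $u$ are defined from this law. By Lemma~\ref{lem:block}, every admissible $G$ satisfies
\begin{equation}\label{eq:nearopt}
I_n(G)\le(n+L)\mathcal I(G)\le(n+L)\mathcal I(F)\le I_n(F)+L\,\mathcal I(F).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $g:[0,A]\to\mathbb R$ be bounded and measurable, with $\int g\,dF=\int vg(v)\,dF(v)=0$. Then
\[
\int\psi_n\,g\,dF=O(n^{-1/4}),\qquad n\to\infty.
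\]
\end{lemma}

\begin{proof}
By scaling, assume $|g|\le1$. For $0\le s\le1$, the probability law $dF_s\triangleq(1+sg)\,dF$ has the same mean as $F$, so it is admissible. Since $\log(1+a)\le a$,
\begin{equation}\label{eq:kl}
D(F_s^{\otimes N}\|F^{\otimes N})
=N\!\int(1+sg)\log(1+sg)\,dF
\le N\!\int(1+sg)\,sg\,dF\le Ns^2.
\end{equation}

Consider the polynomial $m(s)\triangleq\E_{F_s}[f_n(\bX)]$. By the identity \eqref{eq:topsoe},
\[
m(s)=I_n(F_s)+D(P_{F_s}\|P_F).
\]
We bound the first term by \eqref{eq:nearopt}, and the second by data processing and \eqref{eq:kl}. As $m(0)=I_n(F)$, this gives
\begin{equation}\label{eq:upper}
m(s)-m(0)\le L\,\mathcal I(F)+Ns^2.
\end{equation}

Next, differentiating the product density $\prod_{j\in J}(1+sg(x_j))$ gives
\[
m'(s)=\E_{F_s}[q(\bX)],
\qquad
q(\bx)\triangleq\sum_{j\in J}\int f_n(\bx^{j\to v})\,g(v)\,dF(v).
\]
In particular, $m'(0)=n\int\psi_ng\,dF$. Because $\int g\,dF=0$, we may replace $f_n(\bx^{j\to v})$ in $q$ by $f_n(\bx^{j\to v})-f_n(\bx^{j\to0})$. Lemma~\ref{lem:influence} then gives $|q|\le N\kappa A$. By Pinsker's inequality \eqref{eq:pinsker} and \eqref{eq:kl},
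\begin{equation}\label{eq:slope}
|m'(s)-m'(0)|\le N\kappa A\sqrt{2N}\,s.
\end{equation}

Integrating \eqref{eq:slope} over $[0,\epsilon]$ and comparing with \eqref{eq:upper} at $s=\epsilon$ yields
\[
n\epsilon\int\psi_ng\,dF\le L\,\mathcal I(F)+\bigl(N+\kappa AN^{3/2}\bigr)\epsilon^2.
\]
For $\epsilon=n^{-3/4}$, the right-hand side is bounded in $n$, while $n\epsilon=n^{1/4}$. Applying the same bound to $-g$ completes the proof.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}\label{subsec:completion}

By a diagonal argument, choose a subsequence of block lengths along which $c_{n,k}\to c_k\in[\log\lambda_0,\log B]$ for every $k$. On the half-plane $\Omega\triangleq\{z\in\mathbb C:\operatorname{Re}z>-\lambda_0\}$, the arguments of the logarithms in \eqref{eq:u} have real part at least $\lambda_0+\min\{0,\operatorname{Re}z\}>0$. Hence $u$ is holomorphic on $\Omega$, with the principal logarithm. The series $\sum_kc_kp_k$ is entire. We may thus define a holomorphic function $\psi$ on $\Omega$ by
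\[
\psi(0)=0,\qquad\psi'(z)=u(z)-\sum_{k=0}^\infty c_k\,p_k(z).
\]
On $[0,A]$ we have $|\psi_n'-\psi'|\le\sum_k|c_{n,k}-c_k|A^k/k!$, which tends to zero along the subsequence. So $\psi_n-\psi_n(0)\to\psi$ uniformly on $[0,A]$ along the subsequence.

Choose $a,b\in\mathbb R$ so that $a+bv$ is the orthogonal projection of $\psi$ onto the affine functions in $L^2(F)$, and put
\[
g(z)\triangleq\psi(z)-a-bz,\qquad z\in\Omega.
\]
Then $g$ is orthogonal to $1$ and to $v$, so Lemma~\ref{lem:tilt} applies to it. Taking the limit along the subsequence,
\[
\int g^2\,dF=\int\psi\,g\,dF=\lim\int\psi_n\,g\,dF=0.
\]
Since $g$ is continuous, it vanishes on $\supp(F)$.

On the other hand, for real $v>0$ we have $u(v)\ge\sum_{r:h_r>0}h_r\log(h_rv)\ge\log\frac v{L+1}$ and $\sum_kc_kp_k(v)\le\log B$. Therefore
\begin{equation}\label{eq:growth}
g'(v)\ge\log\frac{v}{(L+1)B}-b,
\end{equation}
which is positive for large $v$. Thus $g$ is not identically zero on $\Omega$. By the identity theorem, it has finitely many zeros in the compact set $[0,A]\subset\Omega$. Hence $\supp(F)$ is finite.\hfill$\square$

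\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
Keep the notation of Section~\ref{subsec:completion}, and assume $K\triangleq|\supp(F)|\ge2$. By Rolle's theorem, $g'=\psi'-b$ has at least $K-1$ zeros in $(0,A)$. On $[0,A]$, both $u$ and $\sum_kc_kp_k$ take values in $[\log\lambda_0,\log B]$. Hence $|\psi'|\le\kappa$ there, and so $|b|\le\kappa$. Put $\rho\triangleq\lambda_0\sigma\ge eB$. Then \eqref{eq:growth} gives $g'(\rho)\ge1$.

The disk $|z-\rho|\le\rho+\lambda_0/2$ lies in $\Omega$. On it, $\operatorname{Re}z\ge-\lambda_0/2$ and $|z|\le2\rho+\lambda_0/2$, so
\[
\sum_k|p_k(z)|=e^{|z|-\operatorname{Re}z}\le e^{3\rho}.
\]
Each argument $w$ of a logarithm in $u(z)$ satisfies $\lambda_0/2\le\operatorname{Re}w\le|w|\le3\rho$, and hence $|\log(w/\lambda_0)|\le\log(3\sigma)+\pi/2$. Since $\sum_kp_k(z)=1$, we can subtract $\log\lambda_0$ from $u$ and from every $c_k$ without changing $g'$. Using $2\kappa\le\log\sigma-1$, we find that on the disk
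\[
|g'(z)|\le\log(3\sigma)+\frac\pi2+\kappa e^{3\rho}+\kappa
\le(2\log\sigma+2)e^{3\rho}\le2\sigma e^{3\rho}.
\]
The interval $(0,A)$ lies in the smaller disk $|z-\rho|\le\rho$. Jensen's bound \eqref{eq:jensen} therefore gives
\[
(K-1)\log\Bigl(1+\frac1{2\sigma}\Bigr)\le3\rho+\log(2\sigma).
\]
The logarithm on the left is at least $1/(2\sigma+1)$, which proves \eqref{eq:count}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a finite-block proof that rate-maximizing i.i.d.\ inputs to a finite-memory Poisson channel with positive dark current, under peak and average constraints, have finite support, and we bounded the size of that support. Finite memory makes a maximizer of the rate nearly optimal for every block. The Poisson law bounds the influence of a single symbol uniformly in the block length. These two facts suffice to carry out Smith's argument. The further results of~\cite{yuan2026}, such as the differentiability of the rate and two-point optimality at small peak intensity, are neither used nor reproved here.

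\appendix[Auxiliary Information-Theoretic and Analytic Facts]

The following information-theoretic facts can be found in~\cite{polyanskiy2025}. If a channel $W$ has input $\bX$ and output $\bY$ with law $P_{\bY}$, then for every law $Q$ on the output alphabet,
\begin{equation}\label{eq:topsoe}
\E\bigl[D(W_{\bX}\|Q)\bigr]=I(\bX;\bY)+D(P_{\bY}\|Q).
\end{equation}
Relative entropy is additive over product measures, and it does not increase when both laws are passed through the same channel (data processing). Pinsker's inequality states that, for probability laws $\mu,\nu$ and a bounded measurable function $q$,
\begin{equation}\label{eq:pinsker}
\Bigl|\int q\,d\mu-\int q\,d\nu\Bigr|\le\sup|q|\,\sqrt{2D(\mu\|\nu)}.
\end{equation}

Proposition~\ref{prop:count} also uses a consequence of Jensen's formula~\cite{ahlfors1979}. Let $\varphi$ be holomorphic on a neighborhood of the disk $|z-z_0|\le R$, with $|\varphi|\le M$ on that disk and $\varphi(z_0)\ne0$. For $0<r<R$,
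\begin{equation}\label{eq:jensen}
\#\{z:|z-z_0|\le r,\ \varphi(z)=0\}\cdot\log\frac Rr\le\log\frac M{|\varphi(z_0)|}.
\end{equation}

\end{document}
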